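# The Value of Regime Foresight in the Generalized Mean-Variance Portfolio Selection Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much an investor with a multi-date mean-variance criterion would gain from knowing the whole path of market regimes in advance. We assume that the return noise is independent of the regimes, that there is a riskless asset with a deterministic return, and that the discounted risk tolerance is nonnegative and nondecreasing in time. Foresight then multiplies the optimal gain over riskless investment by at most $1+\sqrt{1+S^2}$, where $S$ is the best Sharpe ratio attainable at the final date. The bound holds for every horizon, number of regimes and transition law. It is sharp as $S\to0$ and has the right order as $S\to\infty$. For the auxiliary quadratic problem with nonnegative nondecreasing discounted targets the best factor is exactly $2$, and it is secured by an explicit strategy that does not use the transition probabilities.

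## 1. INTRODUCTION

The mean-variance (MV) model of (Markowitz [1952]) was solved over several periods in (Li and Ng [2000]). Intermediate dates entered the criterion in (Zhu et al. [2004]) and (Costa and Nabholz [2007]), and Markov regime switching was treated in (Çakmak and Özekici [2006]). The generalized problem $PGMV$ of (Costa and Araujo [2008]) has both features, and its optimal policy is computed there from coupled Riccati equations. Later treatments of multi-date criteria include (Costa and Oliveira [2012]), (Cui et al. [2014]) and (Yang [2021]).

These works find the best policy for given information. We ask what better information about the regimes would be worth. Suppose that a second investor is told all future regimes at time $0$, but not the return noise. With a deterministic riskless rate and a single evaluation date, this investor has no advantage (Remark 1). That fact is a discrete counterpart of what is known for almost complete markets, see (Pham et al. [1998]) and (Biagini et al. [2000]). With several evaluation dates foresight does help, because the position to take today depends on how soon there will be a good opportunity to change it. The question thus needs both features of $PGMV$.

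Our main result bounds this advantage uniformly over markets with a deterministic riskless rate and with noise independent of the regimes. For the MV criterion with nonnegative nondecreasing discounted risk tolerance, let $R(S_0)$ be the largest possible ratio of the two optimal gains when the best final Sharpe ratio is at most $S_0$. We prove that

$$\max\{2,\;S_0/8\}\le R(S_0)\le 1+\sqrt{1+S_0^2}.$$

The upper bound is a special case of a result for $PGMV$. For the auxiliary quadratic problem, under the corresponding monotonicity, the best constant is exactly $2$. If the risk tolerance may fall by a factor $L$, the bound grows at most linearly in $L$. If the riskless rate depends on the regime, the ratio can be arbitrarily large even with one date.

Comparisons of this kind are called prophet inequalities. The factor $2$ for optimal stopping is due to Krengel, Sucheston and Garling, see (Krengel and Sucheston [1978]), and (Samuel-Cahn [1984]) obtains it with a fixed threshold. Versions for trading appear in (Krengel and Sucheston [1987]) and (Correa et al. [2023]). There the payoffs are linear and the prophet sees the prices. The value of anticipated information in particular portfolio models is studied in (Pikovsky and Karatzas [1996]) and (Noguer i Alonso [2026]). In the preview control of jump systems of (Running and Martins [2008]), it is the reference signal that is known ahead. We know of no earlier uniform bound on the value of regime foresight for a multi-date MV criterion.

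The proof replaces the market by a system whose state can be reset only at random times, as in the pricing model of (Calvo [1983]). It then uses a Hardy-type inequality that holds for every set of reset times. The simplest case of that inequality is related to the fact that the identity minus the Cesàro operator is a contraction (Brown et al. [1965]).

Section 2 sets up the two investors' problems. Section 3 treats the auxiliary problem. Section 4 contains the bounds for $PGMV$ and the examples that limit their improvement. Section 5 concludes.

## 2. DEFINITIONS AND THE FINANCIAL MODEL

We use the market of (Costa and Araujo [2008]), with asset $0$ riskless. The regime $\theta(t)$ is a finite-state Markov chain with transition probabilities $p_{ij}(t)$. The random vectors $W(t)$ have zero mean and identity covariance, and they are independent of each other and of the chain. Asset $0$ has a deterministic gross return $r(t)>0$. The $n$ risky assets have excess returns

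$$B(t)=\bar B_{\theta(t)}(t)+\widetilde B_{\theta(t)}(t)W(t),$$

where $\widetilde B_i(t)\widetilde B_i(t)'>0$. If $u(t)\in\mathbb R^n$ is the vector of amounts held in the risky assets, the wealth satisfies

$$V(t+1)=r(t)V(t)+B(t)'u(t),\qquad V(0)=V_0>0 .$$

Set $\phi_i(t)=\bar B_i(t)\bar B_i(t)'+\widetilde B_i(t)\widetilde B_i(t)'$ and $\beta_i(t)=\bar B_i(t)'\phi_i(t)^{-1}\bar B_i(t)\in[0,1)$. We write $\bar B_t,\phi_t,\beta_t$ for the values at $i=\theta(t)$. The numbers

$$\eta_t=1-E\prod_{k=0}^{t-1}(1-\beta_k)$$

are nondecreasing in $t$ and smaller than $1$.

The information of the ordinary and of the clairvoyant investor is, respectively,

$$\mathcal F_t=\sigma\big(\theta(0),\dots,\theta(t),W(0),\dots,W(t-1)\big),\qquad \mathcal F_t^*=\mathcal F_t\vee\sigma\big(\theta(0),\dots,\theta(T)\big).$$

Let $\mathcal U\subset\mathcal U^*$ be the corresponding sets of adapted strategies with finite second moments.

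### 2.1 The PGMV Model with Foresight

Fix a set of dates $\mathcal I\subset\{1,\dots,T\}$ containing $T$, and weights $\rho(t)>0$, $\nu(t)\ge0$, $\ell(t)\in\mathbb R$ for $t\in\mathcal I$. The $PGMV$ criterion, to be maximized, is

$$\sum_{t\in\mathcal I}\Big[\nu(t)\big(EV(t)\big)^2-\rho(t)E\big(V(t)^2\big)+\ell(t)EV(t)\Big].\tag{1}$$

The *gain* $J(u)$ is the value of (1) at $u$ minus its value at the riskless strategy $u=0$. We compare

$$M=\sup_{u\in\mathcal U}J(u)\qquad\text{and}\qquad M^*=\sup_{u\in\mathcal U^*}J(u).$$

Put $\Gamma_t=\prod_{k<t}r(k)$ and $X_t=V(t)/\Gamma_t-V_0$. Then $X_0=0$ and $X_{t+1}=X_t+B(t)'u(t)/\Gamma_{t+1}$. For $t\in\mathcal I$ define

$$\mu_t=\rho(t)\Gamma_t^2,\qquad w_t=\frac{\nu(t)}{\rho(t)},\qquad a_t=\frac{\ell(t)}{2\rho(t)\Gamma_t}+(w_t-1)V_0,$$

and let $\mu_t=0$ for $t\notin\mathcal I$. We give $\mathbb R^{\mathcal I}$ the inner product $\langle x,y\rangle=\sum_t\mu_tx_ty_t$ and its norm. Products of vectors and inequalities between vectors are entrywise. Expanding (1) gives

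$$J(u)=2\langle a,EX\rangle-E\|X\|^2+\langle EX,w\,EX\rangle .\tag{2}$$

We denote by $\mathcal C$ the closed convex cone of nonnegative nondecreasing vectors in $\mathbb R^{\mathcal I}$. It is closed under products.

### 2.2 Special Cases

For $\nu=\rho$, criterion (1) is the MV criterion $\sum_t[\ell(t)EV(t)-\rho(t)Var(V(t))]$. Here $w=1$, and $a_t=\ell(t)/(2\rho(t)\Gamma_t)$ is the discounted risk tolerance.

For $\nu=0$ we obtain the auxiliary problem $A(\lambda,\rho)$ of (Costa and Araujo [2008]), with $\lambda=\ell$. It consists in tracking a target. For $d\in\mathbb R^{\mathcal I}$ write

$$F_d(u)=2\langle d,EX\rangle-E\|X\|^2=\|d\|^2-E\|X-d\|^2 .$$

Let $G(d)$ and $G^*(d)$ be the suprema of $F_d$ over $\mathcal U$ and $\mathcal U^*$. The least tracking errors are $\mathcal E(d)=\|d\|^2-G(d)$ and $\mathcal E^*(d)=\|d\|^2-G^*(d)$.

Since $w\ge0$, the embedding of (Li and Ng [2000]) takes the form

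$$J(u)=\max_{y\in\mathbb R^{\mathcal I}}\big\{F_{a+wy}(u)-\langle y,wy\rangle\big\},\tag{3}$$

with the maximum attained at $y=EX$.

## 3. THE VALUE OF FORESIGHT IN THE AUXILIARY PROBLEM

Given $\gamma=(\gamma_0,\dots,\gamma_{T-1})$, the *target strategy* $u^\gamma$ is

$$u^\gamma(k)=\Gamma_{k+1}(\gamma_k-X_k)\,\phi_k^{-1}\bar B_k .\tag{4}$$

It belongs to $\mathcal U^*$ if each $\gamma_k$ is a function of the regime path, and to $\mathcal U$ if $\gamma_k$ depends only on $\theta(k)$. For $k=-1,\dots,T-1$ define

$$K_k=\sum_{t>k}\mu_t\prod_{j=k+1}^{t-1}(1-\beta_j)>0,\qquad Z_k=\sum_{t>k}\mu_td_t\prod_{j=k+1}^{t-1}(1-\beta_j).$$

The first formula below is Theorem 1 of (Costa and Araujo [2008]) in our notation. We include a proof that covers both investors.

**Proposition 1.** For every $d$,

$$G(d)=\sum_{k=0}^{T-1}E\left[\beta_k\frac{E(Z_k|\theta(k))^2}{E(K_k|\theta(k))}\right],\qquad G^*(d)=\sum_{k=0}^{T-1}E\left[\beta_k\frac{Z_k^2}{K_k}\right].\tag{5}$$

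Both values are attained by target strategies whose targets are functions of the regime path.

**Proof.** Let $\mathcal H_k$ be either $\mathcal F_k$ or $\mathcal F_k^*$. Put $\hat K_k=E(K_k|\mathcal H_k)$, $\hat Z_k=E(Z_k|\mathcal H_k)$ and $\gamma_k=\hat Z_k/\hat K_k$. Minimizing over $u(k)$ gives

$$E\big[(X_{k+1}-\gamma_k)^2\,\big|\,\mathcal H_k\big]\ge(1-\beta_k)(X_k-\gamma_k)^2,$$

with equality for (4).

Let $\Phi_k=E(K_kX_{k+1}^2-2Z_kX_{k+1})$. The noise $W(k)$ is independent of $\mathcal H_k$ and the chain jointly, so $K_k,Z_k$ can be replaced by $\hat K_k,\hat Z_k$ in $\Phi_k$. Complete the square, and use $K_{k-1}=\mu_k+(1-\beta_k)K_k$ together with the analogous recursion for $Z$. This gives

$$\Phi_k\ge\Phi_{k-1}-\mu_kE(X_k^2-2d_kX_k)-E\big(\beta_k\hat Z_k^2/\hat K_k\big).$$

Now sum over $k=0,\dots,T-1$, noting that $\Phi_{-1}=0$ and $\Phi_{T-1}=\mu_TE(X_T^2-2d_TX_T)$. We obtain $F_d(u)\le\sum_kE(\beta_k\hat Z_k^2/\hat K_k)$, with equality for (4). The Markov property yields (5). ■

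*Remark 1.* If $\mathcal I=\{T\}$, then $Z_k=d_TK_k$ and both sums in (5) equal $\mu_Td_T^2\eta_T$. By (3), $M=M^*$, so foresight is worthless with a single date. It also follows that $\sup(EX_T)^2/E(X_T^2)=\eta_T$ for both investors. Hence their best Sharpe ratio at time $T$ is the same number $S$, given by

$$1+S^2=(1-\eta_T)^{-1}.\tag{6}$$

Next we represent the first two moments of wealth by random resets. On an extension of the probability space, take $\zeta_0,\dots,\zeta_{T-1}\in\{0,1\}$, conditionally independent given the chain, with $\mathcal P(\zeta_k=1|\theta)=\beta_k$. Call $k$ a *reset* if $\zeta_k=1$.

A date $t\in\mathcal I$ is *covered* if there is a reset $k<t$, and the last such $k$ is its *origin*. Covered dates with a common origin form a *block*. We use the following objects.

- $\chi$ is the indicator vector of the covered dates. Thus $E\chi=\eta$.
- $\Pi$ is the random orthogonal projection onto the vectors that are constant on blocks and vanish at uncovered dates, and $\bar\Pi=E\,\Pi$.
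- $Y(\gamma)$ is the vector equal to $\gamma_k$ at dates with origin $k$, and to $0$ at uncovered dates.

**Proposition 2.** The operator $\bar\Pi$ is self-adjoint and positive semidefinite, has nonnegative entries, and maps $\mathcal C$ into $\mathcal C$. If the targets $\gamma_k$ are functions of the regime path, then $u^\gamma$ has $EX=EY(\gamma)$ and

$$F_d(u^\gamma)=\langle d,\bar\Pi d\rangle-E\|Y(\gamma)-\Pi d\|^2 .\tag{7}$$

Moreover, for every $d$,

$$G^*(d)\le\langle d,\bar\Pi d\rangle\le\langle d,\eta d\rangle .\tag{8}$$

**Proof.** The projection $\Pi$ replaces an initial segment of a vector by zeros, and each subsequent block by its weighted mean. Each realization of $\Pi$ therefore has the properties in the first sentence, and so does $\bar\Pi$.

Under (4) we have $X_{k+1}=(1-\tilde\zeta_k)X_k+\tilde\zeta_k\gamma_k$, where $\tilde\zeta_k=\bar B_k'\phi_k^{-1}B(k)$. Given the chain, $\tilde\zeta_k$ is independent of $X_k$, and its first and second moments both equal $\beta_k$. The process $Y(\gamma)$, extended to all times, satisfies the same recursion with $\zeta_k$ in place of $\tilde\zeta_k$, and $\zeta_k$ has the same two properties. By induction, $X_t$ and $Y(\gamma)_t$ have the same first two moments.

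Since $Y=Y(\gamma)$ lies in the range of $\Pi$, we have $2\langle d,Y\rangle-\|Y\|^2=\|\Pi d\|^2-\|Y-\Pi d\|^2$. This proves (7). The first inequality in (8) follows from (7) and Proposition 1. The second follows from $\|\Pi d\|\le\|\chi d\|$. ■

We now construct deterministic targets that work for all sets of resets at once. Let $x_k=\sum_{t>k}\mu_t$ be the weight remaining after time $k$. For $p\ge1$ define

$$\gamma_k^p(d)=\Big(1-\frac1{2p}\Big)\frac1{x_k^{\,p}}\sum_{t\in\mathcal I,\ t>k}\big(x_{t-1}^{\,p}-x_t^{\,p}\big)\,d_t .\tag{9}$$

For $p=1$ this is half of the weighted mean of the remaining targets. A larger $p$ puts more weight on the near future.

**Proposition 3.** Let $d\in\mathcal C$ and $p\ge1$. For every set of resets,

$$\big\|Y(\gamma^p(d))-\Pi d\big\|^2\le\Big(1-\frac p2\Big)\|\Pi d\|^2+\frac{(p-1)^2}{2p}\|\chi d\|^2 .\tag{10}$$

Also $Y(\gamma^1(d))\ge\frac12\Pi d$.

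**Proof.** Define $f$ on $(0,x_0]$ by $f=d_t$ on $(x_t,x_{t-1}]$. This function is nonnegative and nonincreasing. Put

$$h(x)=x^{-p}\int_0^xp\,y^{p-1}f(y)\,dy,\qquad h(0)=d_T,\qquad c=1-\frac1{2p}.$$

Then $\gamma_k^p(d)=c\,h(x_k)$.

A block with origin $k$ corresponds to an interval $(x',x]$ with $x=x_k$. These intervals tile an interval with left endpoint $0$. Let $\delta$ be the mean of $f$ on $(x',x]$, which is the value of $\Pi d$ on the block, and let $v=\int_{x'}^x(f-\delta)^2$. For $p=1$, monotonicity gives $h(x)\ge\delta$, which is the last assertion of the proposition.

For general $p$ we claim that

$$(x-x')\big(c\,h(x)-\delta\big)^2+\frac c{2p}\Big(x\,h(x)^2-x'h(x')^2\Big)\le\frac{(x-x')\delta^2}{2p}+\frac{(p-1)^2}{2p}\,v .\tag{11}$$

The block contributes $(x-x')\delta^2$ to $\|\Pi d\|^2$ and $(x-x')\delta^2+v$ to $\|\chi d\|^2$. Hence the right sides of (11), summed over the blocks, give the right side of (10). The second terms on the left telescope to a nonnegative number. So it suffices to prove (11).

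Rescale so that $x=1$ and $x'=b\in[0,1)$, and write $h_1=h(1)$, $h_0=h(b)$. Move the $\delta^2$ term to the left and divide by $c$. Then (11) becomes

$$(1-b)(h_1-\delta)^2+\frac b{2p}\big(h_1^2-h_0^2\big)\le\frac{(p-1)^2}{2p-1}\,v .\tag{12}$$

From the definition of $h$,

$$h_1-\delta=b^p(h_0-\delta)-\xi,\qquad \xi=-\int_b^1\big(py^{p-1}-1\big)\big(f(y)-\delta\big)\,dy .$$

Here $\xi\ge0$ by Chebyshev's integral inequality, because $py^{p-1}$ is nondecreasing and $f$ is nonincreasing. By the Cauchy–Schwarz inequality,

$$\xi^2\le v\int_0^1\big(py^{p-1}-1\big)^2dy=\frac{(p-1)^2}{2p-1}\,v .$$

Monotonicity of $f$ gives $h_0\ge\delta\ge0$, and therefore $h_0\ge h_1\ge0$.

If $h_1\le\delta$, then $0\le\delta-h_1\le\xi$, and the second term in (12) is nonpositive. So (12) holds.

If $h_1>\delta$, then $b>0$ and $h_0-\delta\ge b^{-p}(h_1-\delta)$. Using $\delta(h_0-h_1)\ge0$ and then Bernoulli's inequality, we get

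$$h_0^2-h_1^2\ge(h_0-\delta)^2-(h_1-\delta)^2\ge\big(b^{-2p}-1\big)(h_1-\delta)^2\ge 2p\,\frac{1-b}{b}\,(h_1-\delta)^2 .$$

The left side of (12) is then nonpositive. ■

Taking expectations in (10), we have for $d\in\mathcal C$

$$D_p(d):=E\big\|Y(\gamma^p(d))-\Pi d\big\|^2\le\Big(1-\frac p2\Big)\langle d,\bar\Pi d\rangle+\frac{(p-1)^2}{2p}\langle d,\eta d\rangle .\tag{13}$$

**Theorem 1.** Let $d\in\mathcal C$. The strategy (4) with the deterministic targets

$$\gamma_k=\frac12\,\frac{\sum_{t>k}\mu_td_t}{\sum_{t>k}\mu_t}$$

satisfies $F_d(u^\gamma)\ge\frac12G^*(d)$. In particular $G^*(d)\le2G(d)$. Moreover,

$$\mathcal E(d)^2\le\|d\|^2\,\mathcal E^*(d).\tag{14}$$

**Proof.** For $p=1$, (7), (13) and (8) give $F_d(u^\gamma)\ge\frac12\langle d,\bar\Pi d\rangle\ge\frac12G^*(d)$.

For general $p$, the same relations and $\eta\le1$ give

$$\mathcal E(d)\le\frac p2\Big(\|d\|^2-\langle d,\bar\Pi d\rangle\Big)+\frac{\|d\|^2}{2p}\le\frac p2\,\mathcal E^*(d)+\frac{\|d\|^2}{2p}.$$

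If $d\ne0$, then $0<\mathcal E^*(d)\le\|d\|^2$ by (8). The choice $p=\|d\|/\sqrt{\mathcal E^*(d)}\ge1$ yields (14). ■

*Remark 2.* The strategy in Theorem 1 uses the return moments of the current regime, but no transition probabilities. One strategy therefore earns half of the clairvoyant gain under every transition law.

## 4. THE VALUE OF FORESIGHT IN THE GENERALIZED MEAN-VARIANCE PROBLEM

### 4.1 Upper bounds

Throughout this subsection we assume that

$$w\in\mathcal C\qquad\text{and}\qquad q:=w_T\,\eta_T<1,\tag{15}$$

and we set $s=(1-q)^{-1/2}$. Condition (15) always holds in the two cases of Subsection 2.2. For $\nu=0$ we have $s=1$. For $\nu=\rho$ we have $s=\sqrt{1+S^2}$, by (6).

**Proposition 4.** Assume (15). For every $a$, the series

$$y^*=\sum_{j\ge0}(\bar\Pi w)^j\,\bar\Pi a$$

converges, $y^*=\bar\Pi(a+wy^*)$, and $M^*\le\langle a,y^*\rangle$. If $a\in\mathcal C$, then $y^*\in\mathcal C$.

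**Proof.** Both $w$ and $\eta$ are nonnegative and nondecreasing, so $w\eta\le q$. By (8), the self-adjoint operator $w^{1/2}\bar\Pi w^{1/2}$ has its spectrum in $[0,q]$. The operator $\bar\Pi w$ has the same nonzero eigenvalues. Hence the series converges and solves the stated equation. If $a\in\mathcal C$, each of its terms lies in $\mathcal C$.

By (3) and (8), $M^*\le\sup_y\Psi(y)$, where

$$\Psi(y)=\langle a+wy,\bar\Pi(a+wy)\rangle-\langle y,wy\rangle .$$

This quadratic function is concave, because $\langle wy,\bar\Pi wy\rangle\le q\langle y,wy\rangle$. Its gradient $2w(\bar\Pi(a+wy)-y)$ vanishes at $y^*$. Finally, $\Psi(y^*)=\langle a,y^*\rangle$. ■

**Theorem 2.** Assume (15) and $a\in\mathcal C$. Then $M^*$ is finite and

$$M\le M^*\le\Big(1+\frac1{\sqrt{1-q}}\Big)M .$$

A strategy (4) with deterministic targets already has gain at least $M^*/(1+s)$. In particular, for the MV criterion with $a\in\mathcal C$,

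$$M^*\le\big(1+\sqrt{1+S^2}\big)\,M .$$

**Proof.** Let $g=wy^*\in\mathcal C$, and put

$$A_0=\langle a,\bar\Pi a\rangle,\qquad A_1=\langle a,\bar\Pi g\rangle,\qquad A_2=\langle g,\bar\Pi g\rangle,\qquad N=\langle y^*,g\rangle .$$

All four numbers are nonnegative. From $y^*=\bar\Pi a+\bar\Pi g$, (8) and $w\eta\le q$ we obtain

$$\langle a,y^*\rangle=A_0+A_1,\qquad N=A_1+A_2,\qquad A_2\le\langle g,\eta g\rangle\le qN .\tag{16}$$

We first show that

$$D_p(g)\le\frac{z-1}2\,A_1\qquad\text{for }(p,z)=(1+s,\ s)\ \text{ and for }\ (p,z)=(1,\ s^2).\tag{17}$$

For the first pair, (13), (16) and $s^2q=s^2-1$ give

$$D_{1+s}(g)\le-\frac{s-1}2A_2+\frac{s^2q}{2(1+s)}N=\frac{s-1}2(N-A_2)=\frac{s-1}2A_1 .$$

For the second pair, (13) gives $D_1(g)\le A_2/2$, and (16) gives $A_2\le\frac q{1-q}A_1=(s^2-1)A_1$. This proves (17).

Take either pair, set $\tau=1/(1+z)$, and use the targets

$$\gamma=\gamma^1(a)+\tau\,\gamma^p(g).\tag{18}$$

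The map $\gamma\mapsto Y(\gamma)$ is linear, and $D_1(a)\le A_0/2$ by (13). The triangle inequality, (17) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
E\|Y(\gamma)-\Pi(a+\tau g)\|^2&\le\left(\sqrt{\tfrac{z+1}2}\,\sqrt{\tau A_0}+\sqrt{\tfrac{z-1}2}\,\sqrt{\tau^2A_1}\right)^2\\
&\le z\big(\tau A_0+\tau^2A_1\big).
\end{aligned}
$$

Now apply (3) with $y=\tau y^*$, followed by (7) and (16):

$$
\begin{aligned}
J(u^\gamma)&\ge A_0+2\tau A_1+\tau^2A_2-\tau^2N-z\big(\tau A_0+\tau^2A_1\big)\\
&=(1-z\tau)A_0+\big(2\tau-(1+z)\tau^2\big)A_1\\
&=\tau\,\langle a,y^*\rangle .
\end{aligned}\tag{19}
$$

With the first pair in (17), Proposition 4 gives $J(u^\gamma)\ge M^*/(1+s)$. ■

The proof provides an algorithm for this strategy. Step i): For $0\le k<k'\le T$, evaluate $E\big[\beta_k\beta_{k'}\prod_{k<j<k'}(1-\beta_j)\big]$, with the convention $\beta_T=1$. This is the probability that $k$ is a reset whose block extends to $k'$. Step ii): Form $\bar\Pi$ by summing these probabilities times the projections onto the indicator vectors of $\mathcal I\cap(k,k']$. Step iii): Solve the linear system $y^*=\bar\Pi(a+wy^*)$. Step iv): Use (4) with the targets (18), taking $p=1+s$ and $\tau=1/(1+s)$.

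The next theorem relaxes the monotonicity of $a$. For example, it covers constant positive MV weights with $r(t)\ge1$, where one can take $L=\Gamma_T$.

**Theorem 3.** Assume (15). Suppose that $a\ge0$ and that, for some $L\ge1$, $a_t\le La_{t'}$ whenever $t\le t'$ in $\mathcal I$. Then

$$M^*\le\min\big\{L(1+s^2),\ L^2(1+s)\big\}\,M .$$

**Proof.** Let $\bar a_t=\max_{t'\le t}a_{t'}$, so that $\bar a\in\mathcal C$ and $a\le\bar a\le La$. Let $\bar y$ be the vector of Proposition 4 for $\bar a$. Since $\bar\Pi$ has nonnegative entries, $M^*\le\langle a,y^*\rangle\le\langle a,\bar y\rangle$.

Let $\bar u$ be the strategy given by (18) for $\bar a$, and let $\bar X$ be its process. Denote by $\bar J$ the functional (2) with $\bar a$ in place of $a$. By (2) and (19),

$$
\begin{aligned}
J(\bar u/L)&=\frac{\bar J(\bar u)}{L^2}+\frac2L\Big\langle a-\frac{\bar a}L,\ E\bar X\Big\rangle\\
&\ge\frac{\tau}{L^2}\langle\bar a,\bar y\rangle+\frac2L\Big\langle a-\frac{\bar a}L,\ E\bar X\Big\rangle .
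\end{aligned}
$$

For the first pair in (17), we use $a-\bar a/L\ge0$ and $E\bar X\ge0$. This gives $M\ge M^*/(L^2(1+s))$.

For the second pair, the last assertion of Proposition 3 gives

$$E\bar X\ge\tfrac12\bar\Pi\bar a+\tfrac\tau2\bar\Pi(w\bar y)\ge\tfrac\tau2\,\bar y .$$

Hence $M\ge\tau\langle a,\bar y\rangle/L\ge M^*/(L(1+s^2))$. ■

*Remark 3.* The Markov property was used only to write $E(\cdot|\theta(k))$ in (5). Theorems 1–3 hold for any finite-valued regime process that is independent of the noise.

### 4.2 Lower bounds

Recall that $R(S_0)$ is the supremum of $M^*/M$ over all markets with $S\le S_0$ and all MV criteria with $a\in\mathcal C$ and $M>0$.

**Theorem 4.**

(i) For $\nu=0$ and $a\in\mathcal C$, the supremum of $M^*/M$ is exactly $2$.

(ii) For every $S_0>0$, $\ \max\{2,\,S_0/8\}\le R(S_0)\le1+\sqrt{1+S_0^2}$.

(iii) For $\nu=0$ and every $L\ge1$, the supremum of $M^*/M$ under the hypothesis of Theorem 3 lies between $L/10$ and $2L$.

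The lower bounds already hold with one risky asset, two regimes and constant transition probabilities.

**Proof.** The upper bounds are Theorems 2 and 3. In the examples, $r\equiv1$ and $\mathcal I=\{1,\dots,T\}$. Regime $1$ has $\beta_1(t)\equiv\beta$, and regime $2$ has no risk premium, so $\beta_2(t)\equiv0$. Any $\beta\in[0,1)$ and any $\mu>0$ and $a$ can be realized.

Since $K_k\ge\mu_{k+1}>0$, the coefficients of the quadratic forms (5) are continuous in $\beta\in[0,1]$. We may therefore compute at $\beta=1$, and then take $\beta<1$ close to $1$.

(i) Fix $\kappa\in(0,1)$ and $\pi\in(0,1]$. Let $\mathcal P(\theta(0)=1)=\pi$, $p_{11}=\kappa$ and $p_{22}=1$. Take

$$\mu_t=\kappa^{t-1}(1-\kappa),\quad a_t=0\quad(t<T),\qquad \mu_T=\kappa^{T-1},\quad a_T=1/\mu_T .$$

Then $x_k=\kappa^k$ for $k<T$, and $\mathcal P(\theta(k)=1)=\pi\kappa^k$.

Let $d=a$. Given $\theta(k)=1$ with $k\le T-2$, the pair $(K_k,Z_k)$ equals $(\kappa^k(1-\kappa),\,0)$ with probability $\kappa$, and $(\kappa^k,\,1)$ otherwise. For $k=T-1$ it equals $(\kappa^{T-1},1)$. Thus (5) gives

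$$G(a)=\pi\Big[1+(T-1)\frac{1-\kappa}{1+\kappa}\Big],\qquad G^*(a)=\pi\big[1+(T-1)(1-\kappa)\big].$$

The ratio does not depend on $\pi$ and tends to $1+\kappa$ as $T\to\infty$. Letting $\kappa\uparrow1$ proves (i).

(ii) Applying (8) with $d=EX/\eta_T$ shows that $\|EX\|^2\le\eta_TE\|X\|^2$ for every strategy. For $w=1$, (2) then gives $M\le G(a)/(1-\eta_T)$ and $M^*\ge G^*(a)$. In the example of (i) we have $\eta_T\le\pi$. Letting $\pi\downarrow0$ makes $S$ arbitrarily small, and so $R(S_0)\ge2$.

It remains to consider $S_0\ge16$. Put $\varepsilon=1/S_0$, and take $T=2$, $\mu=(2\varepsilon,1)$ and $a=(0,1)$. Let $\theta(0)$ be uniform, $p_{12}=\varepsilon$ and $p_{22}=2\varepsilon^2$. Then $1-\eta_2\ge\varepsilon^2$ for every $\beta$, so $S<S_0$. At $\beta=1$, (5) gives

$$
\begin{aligned}
\mathcal E(d)&=\varepsilon d_1^2+\varepsilon^2d_2^2+\frac\varepsilon3(d_1-d_2)^2,\\
\mathcal E^*(d)&=\varepsilon d_1^2+\varepsilon^2d_2^2+\frac{\varepsilon^2}{1+2\varepsilon}(d_1-d_2)^2 .
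\end{aligned}\tag{20}
$$

By (3) with $d=a+y$,

$$M+1=\sup_d\{2d_2-\mathcal E(d)\}=\frac1{\min_{d_1}\mathcal E(d_1,1)},$$

and likewise for $M^*$. The forms (20) are positive definite, so these values are continuous at $\beta=1$. We have $\min_{d_1}\mathcal E(d_1,1)=\varepsilon^2+\varepsilon/4$ and $\mathcal E^*(0,1)\le2\varepsilon^2$. Since $M^*\ge M>0$,

$$\frac{M^*}M\ge\frac{M^*+1}{M+1}\ge\frac12+\frac{S_0}8 .$$

(iii) Take $T=2$, $\mu=(1,L)$, $a=(1,1/L)$, $\theta(0)=1$ and $p_{12}=\frac12$. By (5),

$$G^*(a)\ge\frac12,\qquad G(a)=\frac{9}{2(2+L)}+\frac1{2L}<\frac5L .$$

The ratio therefore exceeds $L/10$. ■

*Remark 4.* The square in (14) cannot be replaced by a smaller power, even at the cost of a constant factor. Indeed, for $d=(0,1)$ in (20) we have $\|d\|=1$, $\mathcal E(d)\ge\varepsilon/3$ and $\mathcal E^*(d)\le2\varepsilon^2$.

*Remark 5.* Large one-period Sharpe ratios are not essential in the examples, if time-dependent transition probabilities are allowed. Split each period into $J_0$ subperiods during which the regime is frozen and wealth is not evaluated. Replace $\beta$ by $\beta'$, where $(1-\beta')^{J_0}=1-\beta$. The sums (5) and $\eta_T$ do not change, and by (3) neither do $M$ and $M^*$.

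*Remark 6.* The assumption on the riskless rate cannot simply be dropped. Let $T=2$ and take the criterion $E(2V(2)-V(2)^2)$. Let $\theta(0)$ be deterministic, with $r(0)=1$ and $\beta_0>0$. In the second period, let there be no risk premium, and let the riskless return $r>0$ depend on $\theta(1)$. Maximizing over $u(0)$ gives

$$M=\beta_0\,\frac{\big(E[r(1-rV_0)]\big)^2}{E(r^2)},\qquad M^*=\beta_0\,E\big[(1-rV_0)^2\big].$$

As $V_0\downarrow0$, the ratio tends to $E(r^2)/(Er)^2$, which can be arbitrarily large.

## 5. CONCLUSION

We compared an investor who observes the current regime with one who knows all future regimes, in markets with a deterministic riskless rate and with noise independent of the regimes. The two do equally well with one evaluation date. With several dates and nonnegative nondecreasing discounted targets or risk tolerances, foresight is worth at most a factor $2$ in the auxiliary problem and $1+\sqrt{1+S^2}$ in the MV problem. Deterministic target paths achieve these guarantees. The first constant is exact. The second is exact as $S\to0$ and of the right order as $S\to\infty$. We have not determined the exact value of $R(S_0)$ for a fixed $S_0>0$.
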